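# Dimensions of Optimal Faces in Extended Formulations: The Sharp Bound $2^r-1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tijssen and Sierksma showed that a Balinski-Tucker Tableau displays the dimension of the optimal face of an LP-model, and that this dimension equals the degeneracy degree of the dual optimal face. If the model has auxiliary variables, this number may exceed the dimension $r$ of the optimal face of the problem being modelled. We determine how far reformulation can reduce the excess. For each fixed $r\ge2$ and all large $n$, we give a 0/1-polytope with $n^{4r-2}$ vertices for which every formulation with at most $2^{\varepsilon(r)n}$ inequalities turns some $r$-dimensional optimal face into one of dimension at least $2^r-1$. Conversely, for fixed $r$, the bound $2^r-1$ can be met for every 0/1-polytope with a polynomial increase in the number of inequalities. For arbitrary polytopes, dimensions 0 and 1 can be preserved exactly at polynomial cost, whereas for $r\ge2$ no bound in terms of $r$ is attainable at that cost.

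**Keywords:** Linear Programming, Multiple Solutions, Degeneracy, Extended Formulations, Lower Bounds.

## 1. Introduction

We consider canonical pairs of LP-models:

Primal LP-model: $\max\{c^Tx \mid Ax\le b;\ x\ge0\}$

Dual LP-model: $\min\{b^Ty \mid A^Ty\ge c;\ y\ge0\}$.

For polyhedra, duality and Farkas' Lemma we refer to Schrijver [12]. Tijssen & Sierksma [14, Theorems 4.1 and 4.2] prove the following for pairs with finite optimal solutions. The dimension of the primal optimal face equals the degeneracy degree of the dual optimal face, and it can be read from the zero block of a Balinski-Tucker Tableau (B-T Tableau). Here the degeneracy degree of a face is its number of binding constraints minus its codimension. They recommend these tableaus for reporting multiple solutions. They also suggest removing the dependence of degeneracy on the representation by minimizing over representations.

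Many problems have small LP-models only because auxiliary variables are used. The tableau then reports the dimension of a face in the larger space. We ask how close this number can be brought to the true dimension, for all objectives at once, when the model may be changed but has to remain of polynomial size.

Section 2 contains the definitions and some elementary obstructions. Section 3 proves the main result: for suitable 0/1-polytopes and fixed $r$, dimension $r$ must grow to $2^r-1$ unless the model is exponentially large. Sections 4 and 5 give matching constructions, first for vertices and edges of arbitrary polytopes, and then for faces of fixed dimension of 0/1-polytopes. Section 6 draws the consequences for B-T Tableaus and compares the results with the literature.

## 2. Formulations and lifted faces

Let $P\subseteq\mathbb R^d$ be a polytope of positive dimension. A *formulation* of $P$ is a polyhedron $Q$, given by linear equations and inequalities with real coefficients, together with an affine map $\pi$ such that $\pi(Q)=P$. Its *size* is the number of inequalities. A point $y\in Q$ lies *above* $\pi(y)$. For a nonempty face $F$ of $P$, the *lifted face* is
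$$F^Q=\{y\in Q\mid \pi(y)\in F\}.$$
If $F$ is the optimal face of $\max\{c^Tx\mid x\in P\}$, then $F^Q$ is the optimal face of $\max\{c^T\pi(y)\mid y\in Q\}$. Always $\dim F^Q\ge\dim F$. We call $F$ *preserved* if equality holds, that is, if $\pi$ maps $F^Q$ bijectively onto $F$.

For example, the tetrahedron $\{0\le z\le x_1;\ z\le x_2;\ z\ge x_1+x_2-1\}$ is a formulation of the unit square. It preserves all vertices and edges, but the square itself is lifted to dimension 3.

**Theorem 2.1** *Let $Q$ be a formulation of $P$ of size $N$. Then the following assertions hold.*

1. *If $P$ has $V$ vertices, then $\dim Q\ge \log V/\log(N+1)$.*
2. *If $P$ is simple and $Q$ preserves all faces of dimension at most 2, then $N$ is at least the number of facets of $P$.*

**Proof.**

(1) Each nonempty face of $Q$ is obtained by making at most $\dim Q$ inequalities tight. Distinct vertices have distinct lifted faces, so $V\le(N+1)^{\dim Q}$.

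(2) Let $y_v$ be the point above the vertex $v$. Let $L_v$ be the affine map on the affine hull of $P$ with $L_v(u)=y_u$ for $u=v$ and for all neighbors $u$ of $v$. The inverse of $\pi$ is affine on each 2-face, so $L_v(u)=y_u$ for all vertices $u$ of 2-faces through $v$.

If $u$ is adjacent to $v$, every other neighbor of $u$ lies in a 2-face with $u$ and $v$. Hence $L_u=L_v$, and all these maps equal a single map $L$. Since $L(P)\subseteq Q$ and $\pi L$ is the identity, $P=L^{-1}(Q)$. This describes $P$ by $N$ inequalities. □

The regular $2^k$-gon has a formulation of size $O(k)$; see Ben-Tal & Nemirovski [1]. By (1), its formulations of size polynomial in $k$ have dimension $\Omega(k/\log k)$. The permutahedron has a formulation of size $O(n\log n)$; see Goemans [6]. By (2), preserving its faces up to dimension 2 requires $2^n-2$ inequalities.

An $r$-dimensional face of a 0/1-polytope has at most $2^r$ vertices, because its points are determined by $r$ suitably chosen coordinates. The counting argument in (1) is therefore of no use for such faces.

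## 3. A lower bound for 0/1-polytopes

Fix $r\ge2$. Put $s=2r-1$ and $t=2s$, and split $T=\{1,\ldots,t\}$ into $L=\{1,\ldots,s\}$ and $R=\{s+1,\ldots,t\}$. Write $[n]=\{1,\ldots,n\}$. For $a\in[n]^T$, define $x(a)\in\{0,1\}^{s^2n^2}$ by
$$x(a)_{ij\alpha\beta}=1\iff a_i=\alpha\text{ and }a_j=\beta\qquad(i\in L,\ j\in R,\ \alpha,\beta\in[n]).$$
Let $P_{r,n}$ be the convex hull of these $n^{4r-2}$ points. It is the Bell polytope for two parties with $s$ settings and $n$ outcomes; see Pironio [10]. Every function of the form $\sum_{i\in L,j\in R}f_{ij}(a_i,a_j)$ is a linear function of $x(a)$.

Call $I\subseteq T$ *one-sided* if $|I|=r$ and $I$ is contained in $L$ or in $R$. Suppose that $a^0$ and $a^1$ differ exactly on a one-sided set $I$. For $\omega\in\{0,1\}^I$, let $a^\omega$ have entries $a_i^{\omega_i}$ on $I$ and $a^0_i$ elsewhere.

The number of indices $i$ with $a_i\notin\{a_i^0,a_i^1\}$ is a linear function of $x(a)$. It is nonnegative and vanishes exactly at the points $a^\omega$, so the points $x(a^\omega)$ are the vertices of a face. No coordinate of $x(a)$ involves two indices of $I$. Hence $x(a^\omega)$ is affine in $\omega$, and conversely $\omega$ is affine in $x(a^\omega)$. This face is therefore an $r$-dimensional cube.

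**Theorem 3.1** *For every $r\ge2$ there are $\varepsilon>0$ and $n_0$ with the following property. If $n\ge n_0$ and $Q$ is a formulation of $P_{r,n}$ of size at most $2^{\varepsilon n}$, then $P_{r,n}$ has an $r$-dimensional cube $F$ as a face with $\dim F^Q\ge2^r-1$.*

The proof uses two lemmas. For functions on a discrete cube, $\mathbb E$ denotes the uniform average and $\langle f,g\rangle=\mathbb E[fg]$. We write $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$ and $\hat f(S)=\langle f,\chi_S\rangle$. Call $K\subseteq T$ *narrow* if it contains no one-sided set. On $\{0,1\}^T$, define
$$g(z)=1-\sum_{i=1}^s z_i+\sum_{\substack{i,j=1\\ i\ne j}}^s z_iz_{s+j}+s\sum_{i=1}^s(z_i-z_{s+i})^2 .$$

**Lemma 3.2** *The function $g$ is nonnegative. There is a function $D$ on $\{0,1\}^T$ such that $\langle D,g\rangle=-1$, while $\langle D,f\rangle\ge0$ for every nonnegative $f$ that depends only on a narrow set of coordinates.*

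**Proof.** If $z_i=z_{s+i}$ for all $i$, then $g(z)=(\sum_{i\le s}z_i-1)^2$. Otherwise $g(z)\ge1-s+s$.

The functions $f$ in the statement generate a polyhedral cone. By Farkas' Lemma it suffices to show that $g$ is not a sum of such functions. If it were, some summand would have $f(0)>0$, since $g(0)=1$. A narrow set has at most $2r-2<s$ elements, so $f$ ignores both $z_i$ and $z_{s+i}$ for some $i$. Then $f(e_i+e_{s+i})>0$, whereas $g(e_i+e_{s+i})=0$. This is a contradiction. □

The next lemma is a form of Chang's lemma [3], as used by Chan, Lee, Raghavendra & Steurer [2].

**Lemma 3.3** *Let $\Omega$ be a finite set, let $\lambda:\{0,1\}^\Omega\to[0,H]$ satisfy $\mathbb E\lambda=1$, and let $\eta>0$. There is a set $J\subseteq\Omega$ with $|J|\le2t\eta^{-2}\ln H$ such that $|\hat\lambda(S)|\le\eta$ whenever $|S|\le t$ and $S\not\subseteq J$.*

**Proof.** Start with $J=\emptyset$. As long as a set $S$ violates the conclusion, add its elements to $J$. Let $S_1,\ldots,S_m$ be the sets added, and choose signs such that $\psi_k=\pm\chi_{S_k}$ satisfies $\mathbb E[\lambda\psi_k]>\eta$.

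Each $S_k$ contains an element outside the earlier sets, so the $\psi_k$ are independent uniform signs. Jensen's inequality for the density $\lambda$ gives
$$e^{m\eta^2}\le\mathbb E\big[\lambda\, e^{\eta\sum_k\psi_k}\big]\le H(\cosh\eta)^m\le He^{m\eta^2/2}.$$
Hence $m\le2\eta^{-2}\ln H$, and $|J|\le tm$. □

**Proof of Theorem 3.1.** Let $Q$ have size $N$, and choose a point $y(a)\in Q$ above each $x(a)$. We will find a cube whose $2^r$ chosen points are affinely independent. Put
$$\Gamma=\max\Big\{\max g,\ \sum_S|\hat D(S)|\Big\},\qquad \eta=\frac1{4\Gamma^2},\qquad \delta=\frac{2^{-t}}{2\Gamma},$$
$$H=4\Gamma^2(N+1),\qquad M=2t\eta^{-2}\ln H.$$
The numbers $\Gamma,\eta,\delta$ depend only on $r$, and $|D|\le\Gamma$ everywhere.

*Step 1. A factorization.* Let $\Omega=T\times[n]$. For $h\in\{0,1\}^\Omega$, put $h(a)=(h_{i,a_i})_{i\in T}$. Each term of $g$ involves at most one index of $L$ and one of $R$. For fixed $h$, therefore, $g(h(a))$ is a linear function of $x(a)$, and this function is nonnegative on $P_{r,n}$.

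Let $\sigma_1,\ldots,\sigma_N$ be the slack functions of the inequalities of $Q$, and let $\sigma_0=1$. Farkas' Lemma gives numbers $\lambda_j(h)\ge0$ with
$$g(h(a))=\sum_j\lambda_j(h)\,u_j(a),\qquad\text{where } u_j(a)=\sigma_j(y(a))\ge0. \tag{1}$$
Discard the indices for which $\lambda_j$ is identically zero, and rescale the remaining $\lambda_j$ and $\sigma_j$ so that $\mathbb E\lambda_j=1$. For fixed $a$ and uniform $h$, the vector $h(a)$ is uniform. Averaging (1) gives
$$\sum_ju_j(a)\le\Gamma. \tag{2}$$
Define $f_{j,a}(z)=\mathbb E[\lambda_j(h)\mid h(a)=z]$. This function is nonnegative with mean 1, so $|\langle D,f_{j,a}\rangle|\le\Gamma$. Conditioning (1) on $h(a)$ gives $g=\sum_ju_j(a)f_{j,a}$. Hence
$$-1=\sum_ju_j(a)\langle D,f_{j,a}\rangle. \tag{3}$$

*Step 2. Locating the negative part of (3).* Call $j$ *heavy* if $\max\lambda_j>H$, and *light* otherwise. For heavy $j$, equation (1) gives $u_j(a)\le\Gamma/H$ for all $a$. The heavy indices thus contribute at least $-(N+1)\Gamma^2/H=-1/4$ to (3).

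For light $j$, let $J_j$ be the set from Lemma 3.3, so that $|J_j|\le M$. Put
$$K_j(a)=\{i\in T\mid (i,a_i)\in J_j\}.$$
We have $\hat f_{j,a}(S)=\hat\lambda_j(\{(i,a_i)\mid i\in S\})$. This is at most $\eta$ in absolute value unless $S\subseteq K_j(a)$.

Deleting the Fourier coefficients with $S\not\subseteq K_j(a)$ averages $f_{j,a}$ over the coordinates outside $K_j(a)$. The result is nonnegative and depends only on $K_j(a)$. If $K_j(a)$ is narrow, Lemma 3.2 therefore gives $\langle D,f_{j,a}\rangle\ge-\eta\Gamma$. By (2), these indices contribute at least $-\eta\Gamma^2=-1/4$ to (3).

Consequently, the numbers $u_j(a)$ with $j$ light and $K_j(a)$ not narrow have sum at least $1/(2\Gamma)$. There are at most $2^t$ one-sided sets. So for each $a$, some one-sided set $I$ satisfies
$$\sum_{j\text{ light},\ I\subseteq K_j(a)}u_j(a)\ge\delta. \tag{4}$$
Fix $I$ such that the set $\mathcal A$ of all $a$ satisfying (4) has density at least $2^{-t}$ in $[n]^T$. For every $a\in[n]^T$, define the affine function
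$$\varphi_a(y)=\sum_{j\text{ light},\ I\subseteq K_j(a)}\sigma_j(y).$$
It is nonnegative on $Q$, and $\varphi_a(y(a))\ge\delta$ for $a\in\mathcal A$.

*Step 3. A diagonally dominant matrix.* Choose $a_i^0$ for $i\in T$ and $a_i^1$ for $i\in I$ independently and uniformly from $[n]$. Form the points $a^\omega$ as above, allowing coincidences for the moment.

Let $p_k$ be the probability that $a^\omega\in\mathcal A$ for all $\omega$ supported on the first $k$ indices of $I$. Condition on all choices except the two for the next index of $I$. The event defining $p_{k+1}$ is then the intersection of two independent copies of the event defining $p_k$. By the Cauchy-Schwarz inequality, $p_{k+1}\ge p_k^2$. Thus all $2^r$ points lie in $\mathcal A$ with probability at least $2^{-t2^r}$.

Consider the nonnegative $2^r\times2^r$ matrix
$$\Phi_{\omega\omega'}=\varphi_{a^\omega}\big(y(a^{\omega'})\big).$$
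For $\omega\ne\omega'$, take $i\in I$ with $\omega_i\ne\omega'_i$. The entry $a_i^\omega$ is uniform and independent of $a^{\omega'}$. Given $a^{\omega'}$, a light index $j$ therefore occurs in $\varphi_{a^\omega}$ with probability at most $M/n$. By (2), the expectation of $\Phi_{\omega\omega'}$ is at most $\Gamma M/n$. By Markov's inequality, the sum of all off-diagonal entries is at least $\delta$ with probability at most $4^r\Gamma M/(\delta n)$.

For $\varepsilon$ small enough and $n_0$ large enough, both depending only on $r$, the assumptions $N\le2^{\varepsilon n}$ and $n\ge n_0$ imply
$$4^r\Gamma M/(\delta n)<2^{-t2^r}.$$
Hence, for some outcome, every diagonal entry of $\Phi$ is at least $\delta$, and the off-diagonal entries sum to less than $\delta$. This matrix is nonsingular.

An affine dependence among the points $y(a^\omega)$ would give a nonzero vector in the kernel of $\Phi$. So these $2^r$ points are affinely independent. In particular they are distinct, whence $a_i^0\ne a_i^1$ for all $i\in I$. The points $x(a^\omega)$ are thus the vertices of an $r$-dimensional cube face $F$, and $\dim F^Q\ge2^r-1$. □

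To illustrate the theorem, take the formulation of $P_{r,n}$ with one nonnegative weight per vertex. It has size $n^{4r-2}$ and lifts every $r$-dimensional cube face to a simplex of dimension $2^r-1$. No formulation of size $2^{o(n)}$ improves on this for all such faces.

## 4. Preserving vertices and edges

For $r=0$ and $r=1$ we have $2^r-1=r$. We now show that these two dimensions can be preserved for every polytope.

A formulation is *standard* if $Q=\{y\ge0\mid Ey=e\}$ and $\pi(y)=Cy$, with $\sum_jy_j=1$ among the equations. Every formulation of size $N$ yields a standard one of size $N+1$. Indeed, $\pi$ is bounded on $Q$, hence constant along lines in $Q$, and hence an affine function of the slacks. Take the slacks as variables, and bound their sum by a number so large that every vertex keeps a point above it. Then add the slack of this bound, and scale. For bounded $Q$, a large enough bound makes the replacement an affine isomorphism.

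We use the tensor product of Namioka & Phelps [8]. For polytopes $Y$ and $Z$, consider bilinear forms $W(f,g)$, where $f$ and $g$ are affine functions on $Y$ and $Z$ respectively. Let $Y\otimes Z$ be the set of those forms with $W(1,1)=1$ and with $W(f,g)\ge0$ whenever $f\ge0$ and $g\ge0$.

By Farkas' Lemma it suffices to test slack functions and the constant 1. So if $Y$ and $Z$ have $N_Y$ and $N_Z$ inequalities, then $Y\otimes Z$ is a polytope with at most $(N_Y+1)(N_Z+1)$ inequalities. For $y\in Y$ and $z\in Z$, it contains the form $y\otimes z:(f,g)\mapsto f(y)g(z)$.

For $f\ge0$, the functional $W(f,\cdot)$ is $W(f,1)$ times evaluation at a point of $Z$, and symmetrically for $g\ge0$. In particular, $W(\cdot,1)$ and $W(1,\cdot)$ are evaluations at points $\bar y\in Y$ and $\bar z\in Z$, the *marginals* of $W$. For a bi-affine function $\gamma=\sum_kf_kg_k$, we write $W[\gamma]=\sum_kW(f_k,g_k)$.

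**Lemma 4.1** *For $W\in Y\otimes Z$ the following assertions hold.*

1. *Let $f,g\ge0$ and $W(f,g)=0$. If $f'$ vanishes on $\{y\in Y\mid f(y)=0\}$ and $g'$ vanishes on $\{z\in Z\mid g(z)=0\}$, then $W(f',g')=0$.*
2. *If $\bar y$ lies in a face $Y'$ of $Y$, then $W(f,\cdot)$ depends only on the restriction of $f$ to $Y'$, and $W\in Y'\otimes Z$.*
3. *If one of the marginals is a vertex, then $W=\bar y\otimes\bar z$.*

**Proof.**

(1) Inspection of the vertices shows that $|f'|\le\kappa f$ and $|g'|\le\kappa g$ for some $\kappa$. The four numbers $W(\kappa f\pm f',\kappa g\pm g')$ are nonnegative and have sum zero. Hence they all vanish, and so does their alternating sum $4W(f',g')$.

(2) Let $f_0\ge0$ vanish exactly on $Y'$. Then $W(f_0,1)=0$, and (1) gives the first claim. A function that is nonnegative on $Y'$ becomes nonnegative on $Y$ after a multiple of $f_0$ is added. This gives the second claim.

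(3) Apply (2), or its symmetric version, to that vertex. □

**Theorem 4.2** *Let $Q$ be a bounded formulation of $P$ of size $N$, and let $\tau$ be an affine function on $Q$. Then $P$ has a bounded formulation $Q'$ of size $O(N^2)$ with exactly one point above each vertex. Moreover, some affine function on $Q'$ takes the value $\max\{\tau(y)\mid y\in Q,\ \pi(y)=v\}$ at the point above $v$, for every vertex $v$.*

**Proof.** We may assume that $Q$ is standard and $\tau$ is linear. Let $A$ consist of the rows of $E$ and $C$.

The polyhedra $\{y\ge0\mid Ay=b\}$ are bounded. As $b$ varies, their edges have only finitely many directions. Choose $w$ close to $-\tau$ and orthogonal to none of these directions. Then $w^Ty$ has a unique minimizer for every feasible $b$, and the minimizer $y_v$ above a vertex $v$ maximizes $\tau$ above $v$.

Let $Z_0=\{z\ge0\mid z-w\text{ lies in the row space of }A\}$ be the set of dual slack vectors. For right-hand side $Ay^0$, the dual problem is to minimize $z^Ty^0$ over $Z_0$.

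We now perturb, as in Charnes [4]. Choose a small generic vector $\rho>0$. For every vertex $v$, the function $z^T(y_v+\rho)$ then has a unique minimizer $z_v$ on $Z_0$. This is a vertex of $Z_0$, and, because $\rho$ is small, it also minimizes $z^Ty_v$. Let $y'_v$ be the primal minimizer for right-hand side $A(y_v+\rho)$. Define
$$Y=\{(y,y')\ge0\mid Ey=e,\ Ay'=A(y+\rho)\},\qquad \gamma(y,y',z)=z^T(y+y').$$
Let $Z$ be $Z_0$ with a bound on $\sum_jz_j$ that retains all $z_v$. Both $Y$ and $Z$ are polytopes. By complementary slackness, for $(y,y')\in Y$ with $Cy=v$ and for $z\in Z$,
$$\gamma(y,y',z)=0\iff(y,y',z)=(y_v,y'_v,z_v). \tag{5}$$

Put $Q'=\{W\in Y\otimes Z\mid W[\gamma]=0\}$. Map $W$ to $C\bar y$, where $(\bar y,\bar y')$ is its first marginal. The image lies in $P$. It contains every vertex $v$, since $(y_v,y_v')\otimes z_v\in Q'$. So $Q'$ is a formulation of size $O(N^2)$.

Let $W\in Q'$ lie above $v$. By Lemma 4.1(2), $W\in Y'\otimes Z$, where $Y'$ is the face $Cy=v$ of $Y$. On $Y'$, the vector $\Delta=y+y'-y_v-y_v'$ satisfies $A\Delta=0$. Therefore
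$$\gamma=z^T(y_v+y'_v)+w^T\Delta .$$
This is a function of $z$ plus a function of $(y,y')$, so $W[\gamma]=\gamma(\bar y,\bar y',\bar z)$. By (5), the marginals are $(y_v,y'_v)$ and $z_v$. By Lemma 4.1(3), $W=(y_v,y_v')\otimes z_v$. The required affine function is $W\mapsto\tau(\bar y)$. □

**Theorem 4.3** *If $P\subseteq\mathbb R^d$ has a formulation of size $N$, then it has a bounded formulation of size $O(d^3N^3)$ that preserves all vertices and all edges.*

**Proof.** Let $Q$ be a standard formulation of size $O(N)$.

*Step 1. Certificates for vertices.* Let $\Lambda$ consist of all tuples $\lambda=(\ell,\xi,\mu)$, with $\ell$ an affine function on $\mathbb R^d$, $\xi\in\mathbb R^d$, and vectors $\mu^{i,+},\mu^{i,-}\ge0$, such that
$$\ell(Cy)\pm\big((Cy)_i-\xi_i\big)=(\mu^{i,\pm})^Ty\qquad\text{for all }y\in Q\text{ and }i=1,\ldots,d.$$
These are linear equations in $\lambda$. By Farkas' Lemma, $\mu$ exists exactly when $\ell(x)\ge\|x-\xi\|_\infty$ on $P$.

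For a vertex $v$, this condition holds with $\xi=v$ and $\ell(v)=0$: take for $\ell$ a large multiple of a function that is nonnegative on $P$ and vanishes there only at $v$. Bound the coordinates of $\lambda$ so that one such tuple is retained for each $v$. Then $\Lambda$ is a polytope with $O(dN)$ inequalities.

The bi-affine function $\gamma(x,\lambda)=\ell(x)$ is nonnegative on $P\times\Lambda$. For each vertex $v$, the set $\Lambda_v=\{\lambda\in\Lambda\mid\gamma(v,\lambda)=0\}$ is a nonempty face on which $\xi=v$. Choose a linear function $w$ with a unique minimizer $\lambda_v$ on each $\Lambda_v$. For sufficiently large $\kappa$, each $\lambda_v$ minimizes $w+\kappa\gamma(v,\cdot)$ on all of $\Lambda$.

*Step 2. Making the values $w(\lambda_v)$ available.* Let $\sigma_k$ run through the slack functions of $\Lambda$ and the constant 1. Consider all $(y,\tau,\nu)$ with $y\in Q$, $\nu\ge0$, and
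$$w(\lambda)+\kappa\gamma(Cy,\lambda)-\tau=\sum_k\nu_k\sigma_k(\lambda)\qquad\text{for all }\lambda\in\Lambda .$$
This is a formulation of $P$ with $O(dN)$ variables and inequalities. By Farkas' Lemma, the maximum of $\tau$ above a vertex $v$ is $w(\lambda_v)$.

Bound the variables so that these maxima are retained, and apply Theorem 4.2. We obtain a bounded formulation $Y$ of size $O(d^2N^2)$ with a single point $y_v$ above each vertex $v$. It carries an affine function, again called $\tau$, with $\tau(y_v)=w(\lambda_v)$.

*Step 3. The formulation.* Regard $\gamma$ as a function on $Y\times\Lambda$, and put
$$Q''=\{W\in Y\otimes\Lambda\mid W[\gamma]=0,\ W(\tau,1)=W(1,w)\}.$$
Map $W$ to the image of $\bar y$ in $P$. Since $y_v\otimes\lambda_v\in Q''$ for every vertex $v$, this is a formulation of size $O(d^3N^3)$.

Let $W\in Q''$ lie above a point of an edge $[u,v]$. By Lemma 4.1(2), we may replace $Y$ by its face $Y'$ above this edge. On $Y'$, write the projection as $f_uu+f_vv$, where $f_u,f_v\ge0$ are affine and have sum 1. Note that $f_u$ vanishes only at $y_v$, and $f_v$ only at $y_u$. Put $\theta_u=W(f_u,1)$ and $\theta_v=W(f_v,1)$. The equation $W[\gamma]=0$ splits into two nonnegative terms, so
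$$W\big(f_u,\gamma(u,\cdot)\big)=W\big(f_v,\gamma(v,\cdot)\big)=0. \tag{6}$$

Let $f$ be any affine function on $Y'$ that vanishes at $y_u$ and $y_v$. Take $i$ with $u_i\ne v_i$, and put $g=(\xi_i-u_i)/(v_i-u_i)$. Then $g$ vanishes on $\Lambda_u$, and $1-g$ vanishes on $\Lambda_v$. By (6) and Lemma 4.1(1), $W(f,g)=W(f,1-g)=0$. Hence $f(\bar y)=0$ for all such $f$. It follows that $\bar y=\theta_uy_u+\theta_vy_v$, and so
$$W(1,w)=\tau(\bar y)=\theta_uw(\lambda_u)+\theta_vw(\lambda_v). \tag{7}$$

By (6), $W(f_u,\cdot)$ is $\theta_u$ times evaluation at a point of $\Lambda_u$, and similarly for $v$. By (7) and the uniqueness of the minimizers, these points can be taken to be $\lambda_u$ and $\lambda_v$.

In particular, $W(f_u,g_u)=0$ for a function $g_u\ge0$ that vanishes only at the vertex $\lambda_u$ of $\Lambda$. Lemma 4.1(1) gives $W(f,g')=0$ for every $g'$ that vanishes at $\lambda_u$. The same holds for $\lambda_v$. Since $\lambda_u\ne\lambda_v$, functions of these two kinds span all affine functions on $\Lambda$. Thus $W(f,\cdot)=0$.

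Every affine function on $Y'$ is a linear combination of $f_u$, $f_v$ and such an $f$. We conclude that
$$W=\theta_u\,(y_u\otimes\lambda_u)+\theta_v\,(y_v\otimes\lambda_v).$$
So there is exactly one point above each point of $[u,v]$, including its endpoints. □

## 5. Faces of higher dimension

For 0/1-polytopes, Theorem 4.2 can be combined with the hierarchy of Sherali & Adams [13] to match Theorem 3.1.

**Theorem 5.1** *Let $P\subseteq\mathbb R^d$ be a 0/1-polytope with a formulation of size $N$, and let $r\ge0$. Then $P$ has a bounded formulation $Q$ of size $O((2d+1)^{2r}N^2)$ such that every face $F$ with $\dim F\le r$ and with $k$ vertices satisfies*
$$\dim F^Q\le k-1\le2^{\dim F}-1 .$$

**Proof.** By Theorem 4.2, $P$ has a standard formulation $Y$ of size $O(N^2)$, with projection $y\mapsto Cy$ and a single point $y_v$ above each vertex $v$. Let $K$ be the cone generated by $Y$. It is also described by $O(N^2)$ inequalities.

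A *partial assignment* $\alpha$ gives values 0 or 1 to a set of at most $2r$ coordinates, its domain. There are at most $(2d+1)^{2r}$ partial assignments. Introduce a vector $z^\alpha\in K$ for each of them, and let $Q$ be defined by the following equations:

- $\sum_jz_j^\emptyset=1$;
- $(Cz^\alpha)_i=\alpha_i\sum_jz^\alpha_j$ for each $i$ in the domain of $\alpha$;
- $z^\alpha=z^{\alpha,i=0}+z^{\alpha,i=1}$ whenever the domain of $\alpha$ has fewer than $2r$ elements and does not contain $i$.

The projection is $Cz^\emptyset$, which lies in $P$. For a vertex $v$, define $z(v)$ by $z^\alpha=y_v$ if $v$ agrees with $\alpha$, and $z^\alpha=0$ otherwise. Then $z(v)\in Q$, so $Q$ is a formulation of the stated size.

For each set $S$ of at most $2r$ coordinates that contains the domain of $\beta$, the third equation gives
$$z^\beta=\sum_{\alpha\text{ extends }\beta\text{ to }S}z^\alpha. \tag{8}$$
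Taking $\beta=\emptyset$ shows that $Q$ is bounded.

Let $z\in F^Q$, with $\dim F\le r$. Let $F_\alpha$ be the face of $F$ consisting of the points that agree with $\alpha$. By (8) with $\beta=\emptyset$, every nonzero $z^\alpha$ is a multiple of a point of $Y$ above $F_\alpha$. In particular, $z^\alpha=0$ if $F_\alpha$ is empty.

Choose a set $I$ of $\dim F$ coordinates that determine the points of $F$. For each vertex $v$ of $F$, we have $F_{v|I}=\{v\}$, so $z^{v|I}=\theta_vy_v$ with $\theta_v\ge0$. By (8), $\sum_v\theta_v=1$. We claim that for all $\alpha$,
$$z^\alpha=\sum_{v\text{ a vertex of }F_\alpha}\theta_vy_v. \tag{9}$$

First let the domain of $\alpha$ have at most $r$ elements, and let $S$ be its union with $I$. The assignments on $S$ with a nonempty face are exactly the restrictions $v|S$ of vertices of $F$. Applying (8) to $v|I$ gives $z^{v|S}=\theta_vy_v$. Applying (8) to $\alpha$ then gives (9).

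Now let $\alpha$ be arbitrary. If $F_\alpha$ is empty, (9) is clear. Otherwise, impose the values of $\alpha$ one at a time, and keep only those that shrink the current face. Each value kept lowers the dimension. So we obtain a restriction $\beta$ of $\alpha$ to at most $r$ coordinates with $F_\beta=F_\alpha$. Every other extension of $\beta$ to the domain of $\alpha$ has an empty face. By (8), $z^\alpha=z^\beta$, and (9) follows from the first case.

Equation (9) says that $z=\sum_v\theta_vz(v)$. Hence $F^Q$ is the convex hull of $k$ points. □

## 6. Multiple solutions and dual degeneracy

A standard formulation becomes a canonical LP-model when a maximal independent set of its equations is written as pairs of inequalities. This does not change the feasible region, and at most triples the size. The result of [14] quoted in Section 1, together with Theorems 3.1 and 4.3, therefore gives the following.

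**Corollary 1.**

(a) *A polytope $P\subseteq\mathbb R^d$ with a formulation of size $N$ has a canonical formulation of size $O(d^3N^3)$ with the following property for every linear objective on $P$. The dual optimal face is non-degenerate exactly when the optimum over $P$ is unique, and it has degeneracy degree 1 exactly when the optimal face of $P$ is an edge.*

(b) *Let $r\ge2$, and let $\varepsilon$ and $n\ge n_0$ be as in Theorem 3.1. Every canonical formulation of $P_{r,n}$ of size at most $2^{\varepsilon n}$ has an objective whose optimal face in $P_{r,n}$ has dimension $r$, while every B-T Tableau reports a primal dimension and a dual degeneracy degree of at least $2^r-1$.*

Fix $r$ and a class of polytopes. Call a number $B$ *attainable* if there is a polynomial $p$ with the following property. Every $P\subseteq\mathbb R^d$ in the class with a formulation of size $N$ has one of size at most $p(d+N)$ that lifts all $r$-dimensional faces to dimension at most $B$.

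**Corollary 2.** *The least attainable number is as follows.*

| | $r=0$ | $r=1$ | $r\ge2$ |
|---|---|---|---|
| 0/1-polytopes | 0 | 1 | $2^r-1$ |
| all polytopes | 0 | 1 | none exists |

**Proof.** No number below $r$ is attainable. The upper bounds are Theorems 4.3 and 5.1. The lower bound $2^r-1$ follows from Theorem 3.1, since $P_{r,n}$ has polynomially many coordinates and vertices. For the last entry, apply Theorem 2.1(1) to the product of a regular $2^k$-gon and an $(r-2)$-dimensional cube. □

We now relate these results to the closest earlier work.

In Kaibel & Walter [7], exponential lower bounds are proved for formulations that are simple polytopes, for instance for hypersimplices and spanning tree polytopes. Thus primal degeneracy cannot in general be removed at polynomial cost. Corollary 1(a) shows that dual degeneracy can always be removed for the objectives that have a unique optimum over $P$.

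In Ziegler [15], the faces that we call preserved are called strictly preserved. Rörig & Sanyal [11] give topological obstructions to preserving a skeleton of a polytope of given combinatorial type under projection. In our setting the image is given, and the polytope above it is free.

In Pashkovich & Weltge [9] it is shown that formulations of minimum size may need vertices that do not project to vertices. Theorem 4.3 removes all such vertices above the graph of $P$, at a polynomial increase in size. We are not aware of earlier versions of Theorems 3.1, 4.2, 4.3 or 5.1.

The factorization (1) is that of Yannakakis [16]. Steps 1 and 2 of the proof of Theorem 3.1 adapt the method of Chan et al. [2], with the roles of objectives and solutions exchanged. That method was designed to bound the size of a formulation. Here small formulations exist, and Step 3 obtains a bound on dimension instead. The function $(\sum_iz_i-1)^2$ inside $g$ is familiar from Fiorini et al. [5].

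## 7. Conclusions

A B-T Tableau describes the optimal faces of the LP-model from which it is computed. A polynomially larger model can always be chosen so that the tableau also tells whether the underlying problem has one optimal solution, an edge of optimal solutions, or more. From dimension 2 onward, the true dimension cannot in general be displayed in this way. For 0/1-polytopes and fixed $r$, the best guarantee is exactly $2^r-1$.

Our constructions bound the number of inequalities. We have not estimated the encoding length of their coefficients, nor optimized their exponents. It remains open whether the exponent in Theorem 5.1 has to grow with $r$.

## References

[1] A. Ben-Tal and A. Nemirovski (2001), "On Polyhedral Approximations of the Second-Order Cone", *Math. Oper. Res.* **26**.

[2] S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer (2016), "Approximate Constraint Satisfaction Requires Large LP Relaxations", *J. ACM* **63**.

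[3] M.-C. Chang (2002), "A Polynomial Bound in Freiman's Theorem", *Duke Math. J.* **113**.

[4] A. Charnes (1952), "Optimality and Degeneracy in Linear Programming", *Econometrica* **20**.

[5] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary and R. de Wolf (2015), "Exponential Lower Bounds for Polytopes in Combinatorial Optimization", *J. ACM* **62**.

[6] M.X. Goemans (2015), "Smallest Compact Formulation for the Permutahedron", *Math. Programming* **153**.

[7] V. Kaibel and M. Walter (2015), "Simple Extensions of Polytopes", *Math. Programming* **154**; arXiv:1311.3470.

[8] I. Namioka and R.R. Phelps (1969), "Tensor Products of Compact Convex Sets", *Pacific J. Math.* **31**.

[9] K. Pashkovich and S. Weltge (2015), "Hidden Vertices in Extensions of Polytopes", *OR Letters* **43**.

[10] S. Pironio (2005), "Lifting Bell Inequalities", *J. Math. Phys.* **46**.

[11] T. Rörig and R. Sanyal (2012), "Non-Projectability of Polytope Skeleta", *Adv. Math.* **229**.

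[12] A. Schrijver (1986), *Theory of Linear and Integer Programming*, Wiley, Chichester.

[13] H.D. Sherali and W.P. Adams (1994), "A Hierarchy of Relaxations and Convex Hull Characterizations for Mixed-Integer Zero-One Programming Problems", *Discrete Appl. Math.* **52**.

[14] G.A. Tijssen and G. Sierksma, "Balinski-Tucker Simplex Tableaus: Dimensions, Degeneracy Degrees, and Interior Points of Optimal Faces", SOM report, University of Groningen.

[15] G.M. Ziegler (2004), "Projected Products of Polygons", *Electron. Res. Announc. Amer. Math. Soc.* **10**.

[16] M. Yannakakis (1991), "Expressing Combinatorial Optimization Problems by Linear Programs", *J. Comput. System Sci.* **43**.
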